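\documentclass[11pt]{scrartcl}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\up}{\mathsf{update}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Zed}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Stochastic convergence to optimal fixed size Pareto set
  approximations: one extra bit is necessary and sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper determines how much random search has to remember, besides
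an archive of $k$ solutions, in order to converge to a good Pareto set
approximation. If the update rule may read the iteration counter, a
single bit suffices for convergence with probability one to an
$\e$-Pareto set with the smallest $\e$ that $k$ solutions allow.
Without this bit, and for $k\ge2$, no rule converges to within any
finite factor of that value. The one-bit rule also works on continuous
problems, up to an arbitrarily small tolerance. For rules that ignore
the counter and store a bounded number of further solutions, the best
factor is found for all $k\ge4$. It is $1$ for two objectives,
arbitrarily close to $1$ but not $1$ for three objectives, and exactly
$2$ for four or more.
\end{abstract}

\section{Introduction}

Consider the simultaneous maximization of $m\ge2$ objectives,
$f:\X\longrightarrow\Real^m$. We identify solutions with their
objective vectors and work in $\Y=f(\X)$, which is finite unless
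stated otherwise. A vector $y$ \emph{weakly dominates} $y'$ if
$y\ge y'$ componentwise, and \emph{dominates} $y'$ if also $y\ne y'$.
The undominated points of $\Y$ form the \emph{Pareto front} $\Y^*$. A
set is \emph{independent} if none of its points dominates another. We
write $\one=(1,\ldots,1)$ and $[n]=\{1,\ldots,n\}$.

\begin{definition}[approximation error]
For $a,y\in\Real^m$ let $d(a,y)=\min\{r\ge0\mid a+r\one\ge y\}$. For
sets $\A$ and $\W$ let
\[
d(\A,y)=\min_{a\in\A}d(a,y),\qquad \e(\A,\W)=\max_{y\in\W}d(\A,y),
\]
where $d(\emptyset,y)=\infty$. We say that $\A$ $r$-covers $\W$ if
$\e(\A,\W)\le r$. The error of $\A$ is $\e(\A,\Y)$. An $\e$-Pareto set
is a subset of $\Y^*$ with error at most $\e$.
\end{definition}

The function $d$ is not symmetric, but it satisfies
$d(a,z)\le d(a,y)+d(y,z)$. Given a size bound $k\ge1$, the least
possible error is
\[
\e^*=\e^*(\Y)=\min\{\e(\A,\Y)\mid \A\subseteq\Y,\ |\A|\le k\},
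\]
and it is attained by a subset of $\Y^*$.

\begin{algorithm}[ht]
  \caption{Random search with auxiliary memory $s$}
  \label{RS}
  \begin{algorithmic}[1]
    \STATE $\A_0\leftarrow\emptyset$, and $s_0\leftarrow$ a fixed
    initial value
    \FOR{$t=1,2,\ldots$}
    \STATE Draw a sample $y_t\in\Y$
    \STATE $(\A_t,s_t)\leftarrow\up_t(\A_{t-1},s_{t-1},y_t)$
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

We ask how close to $\e^*$ Algorithm~\ref{RS} can get in the limit.
Its archive $\A_t$ is an unordered set of at most $k$ points. Every
point held after a step must be the current sample or have been held
before that step. The update rule may be randomized and may depend on
$k$ and $m$, but not on $\Y$.

\begin{definition}[update rules]
A plain rule has no auxiliary memory. A one-bit rule has
$s_t\in\{0,1\}$. Both may depend on $t$. A bounded homogeneous rule
does not depend on $t$, and its auxiliary memory consists of a list of
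at most $M$ points and one of $Q$ control states, for some finite $M$
and $Q$ independent of $\Y$.
\end{definition}

\begin{definition}[ratio]
A rule has ratio $C\ge1$ if, for every finite $\Y\subset\Real^m$ and
independent uniform samples from $\Y$, the archive is with probability
one eventually constant with error at most $C\e^*$.
\end{definition}

Our impossibility results refer to this definition. The convergence
results need only that for every $\zeta>0$ there is a $p(\zeta)>0$
with
\begin{align}
\label{S}
\Prob\big(\|y_t-z\|_\infty\le\zeta \bigm| \text{history before }t\big)
\ge p(\zeta)\qquad\text{for all $z\in\Y$ and all $t$.}
\end{align}
If $\Y$ is finite, (\ref{S}) then holds for $\zeta=0$ too. The
condition is met by uniform sampling from a finite $\X$. It is also
met by independent samples from a distribution of full support on a
compact metric space $\X$, if $f$ is continuous.

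\section{Related work and previous results}

Rudolph and Agapie \cite{RA} obtained convergence of a bounded archive
to a subset of the Pareto set, without control of the error. Laumanns,
Thiele, Deb and Zitzler \cite{LTDZ} controlled the error with an
archive whose size depends on $\e$ and on the objective ranges.
Sch\"utze et al.\ \cite{SLCDT} gave results of that kind for
continuous problems.

Our starting point is the main theorem of Laumanns \cite{L}, which
combines a prescribed size with an error bound. Let
$\beta^{(b)}(y)=(\lfloor 2^{-b}y_i+\theta\rfloor)_{i\in[m]}$ for
$b\in\Zed$ and a fixed offset $\theta$. Say that $\A$
\emph{box-dominates} $\W$ at level $b$ if each $y\in\W$ has an
$a\in\A$ with $\beta^{(b)}(a)\ge\beta^{(b)}(y)$. This implies
$\e(\A,\W)<2^b$. Let $\delta\in\Zed\cup\{\pm\infty\}$ be the infimum
of the levels at which at most $k$ points of $\Y$ box-dominate $\Y$.
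The theorem states that a certain plain rule converges to a
$2^\delta$-Pareto set. Its proof needs nested grids, that is,
$\theta=0$ in place of the printed $\theta=1/2$. We return to this
after Theorem~\ref{the:plain}; our results hold for either offset.
Always $\e^*\le2^\delta$, and the gap can be large: for $\theta=0$,
$k=1$ and $\Y=\{(1-\alpha,1),(1,1-\alpha)\}$ with $0<\alpha<1$ we have
$\e^*=\alpha$ and $2^\delta=2$. The continuous case is left open in
\cite{L}.

The closest and, to our knowledge, strongest earlier result is due to
Laumanns and Zenklusen \cite{LZ}. Besides a grid scheme, they give a
second scheme that adapts a current value of $\e$ to information
collected during the run and converges to an $\e^*$-Pareto set. Thus
the optimum is known to be reachable when numerical, sample-dependent
data are kept next to the archive. For rules that keep the archive
alone, L\'opez-Ib\'a\~nez, Knowles and Laumanns \cite{LKL} and Li,
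L\'opez-Ib\'a\~nez and Yao \cite{LLY} study convergence to a set that
no other set of $k$ points improves in the sense of dominance. This
property does not bound the error in terms of $\e^*$. Bringmann and
Friedrich \cite{BF} prove limitations of archivers with respect to the
hypervolume.

Several of our tools come from elsewhere. The distinction between
time-varying and time-invariant finite memory, and the use of ever
longer test blocks on a fixed schedule, go back to work on hypothesis
testing by Cover \cite{C}, Hellman and Cover \cite{HeC}, and Hirschler
and Cover \cite{HiC}. Diakonikolas and Yannakakis \cite{DY} relate the
offline choice of $k$ points to asymmetric $k$-center and to set
systems of VC-dimension at most $m$. They also describe the known
greedy method for two objectives, which underlies
Lemma~\ref{lem:two}. Lemma~\ref{lem:general} combines the rounding of
fractional covers by nets \cite{BG} with the idea of covering a cover
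\cite{PV}. Kluk et al.\ \cite{K} use such rounding for $k$-center
coresets in planar metrics, and the configuration in
Theorem~\ref{the:lower} is a cyclic relative of their comatchings and
double ladders.

In this paper we show that the conclusion of \cite{LZ} can be reached
with one sample-dependent bit outside the archive, and that this bit
cannot be saved. The same rule treats the continuous case. We then
turn to the setting of \cite{L}, where the search is a homogeneous
finite Markov chain. With a bounded number of extra points we improve
the error $2^\delta$ to $\min\{C\e^*,2^\delta\}$, where $C=1$ for
$m=2$, $C>1$ is arbitrary for $m=3$, and $C=2$ in general. For $k\ge4$
none of these factors can be improved by any bounded amount of memory.

\section{Stochastic convergence analysis}

We treat one-bit, plain and bounded homogeneous rules in turn, and
collect the results in Theorem~\ref{the:main}.

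\paragraph{One-bit rules.}
A \emph{hypothesis} is a tuple $(v_1,\ldots,v_k,r)$ with
$v_i\in\Rat^m$ and $0<r\in\Rat$. It stands for the claim that each
target $v_i$ is weakly dominated by a point of $\Y$, that the targets
$r$-cover $\Y$, and that the archive does worse. Fix a computable
sequence $h_1,h_2,\ldots$ in which every hypothesis occurs infinitely
often. Round $j$ of Algorithm~\ref{bit} tests $h_j$ and, if the test
is passed, collects solutions that meet the targets.

\begin{algorithm}[ht]
  \caption{Round $j$ of the one-bit rule with tolerance
    $\eta=3\gamma\ge0$}
  \label{bit}
  \begin{algorithmic}[1]
    \REQUIRE $h_j=(v_1,\ldots,v_k,r)$, $V=\{v_1,\ldots,v_k\}$,
    $J(\A)=\{i\in[k]\mid d(\A,v_i)\le\gamma\}$
    \STATE $s\leftarrow1$
    \STATE For $i=1,\ldots,k$: draw $y$; if $y\not\ge v_i$ then
    $s\leftarrow0$
    \STATE Draw $y$; if $d(\A,y)\le r+\eta$ then $s\leftarrow0$
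    \STATE Repeat $j$ times: draw $y$; if $d(V,y)>r$ then
    $s\leftarrow0$
    \STATE Repeat $j$ times: draw $y$; if $s=1$ and
    $J(\A\cup\{y\})\ne J(\A)$ then add $y$ to $\A$; if now $|\A|>k$,
    delete the lexicographically first point whose deletion preserves
    $J(\A)$
    \STATE Draw $y$; if $y$ dominates some points of $\A$, replace
    them by $y$
  \end{algorithmic}
\end{algorithm}

The deletion in line~5 is possible because one point for each index in
$J(\A)$ is enough. Round $j$ always uses $k+2j+2$ samples. Hence $t$
determines $j$, $h_j$ and the position within the round, and we have a
deterministic one-bit rule. Call a round \emph{active} if $s=1$ after
line~4.

\begin{lemma}
\label{lem:active}
Assume (\ref{S}). Let $\Y$ be finite and $\eta=0$, or let $\Y$ be
compact and $\eta>0$. With probability one, only finitely many rounds
are active.
\end{lemma}

\begin{proof}
Let $p=p(\gamma)$. Call round $j$ \emph{faulty} if it is active and
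the error after line~5 exceeds $r+2\gamma$. We claim that this has
probability at most $k(1-p)^j$.

If $d(V,z)>r+\gamma$ for some $z\in\Y$, then any sample within
$\gamma$ of $z$ clears the bit in line~4. The round is then active
with probability at most $(1-p)^j$. If some $v_i$ is not weakly
dominated by a point of $\Y$, the round is never active. In the
remaining case $\e(V,\Y)\le r+\gamma$, and there are $z_i\in\Y$ with
$z_i\ge v_i$. Except with probability at most $k(1-p)^j$, line~5 draws
a sample within $\gamma$ of every $z_i$. Since $J(\A)$ does not shrink
during line~5, an active round then reaches $J(\A)=[k]$. The error is
now at most $\gamma+(r+\gamma)$, which proves the claim.

By the Borel--Cantelli lemma, almost surely only finitely many rounds
are faulty. An inactive round does not increase the error. An active
round starts with error greater than $r+3\gamma$, by line~3. If it is
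not faulty, it makes the error finite and lowers it by more than
$\gamma$. After the last faulty round this can happen only finitely
often: for $\gamma>0$ because errors are nonnegative, and for finite
$\Y$ because they take finitely many values.
\end{proof}

\begin{theorem}
\label{the:bit}
Under (\ref{S}), the following holds for Algorithm~\ref{bit} with
probability one.
\begin{enumerate}
\item[(i)] If $\Y$ is finite and $\eta=0$, then $\A_t$ is eventually
  constant and equal to an $\e^*$-Pareto set.
\item[(ii)] If $\Y$ is compact and $\eta>0$, then $\A_t$ converges in
  the Hausdorff metric to a set of at most $k$ points of $\Y$ with
  error at most $\e^*+\eta$. Each of them is weakly Pareto optimal,
  that is, no point of $\Y$ exceeds it in every coordinate.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:active}, from some time on only line~6 changes the
archive. From then on, each archive point and its successive
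replacements form a nondecreasing sequence in $\Y$. These sequences
converge, and they are eventually constant if $\Y$ is finite. Let
$\A_\infty$ be the set of their limits. The error of $\A_t$ eventually
decreases to $e=\e(\A_\infty,\Y)$, where $e=\infty$ if the archive
stays empty.

Fix rationals $r>\e^*$ and $\zeta>0$, and points $z_1,\ldots,z_k\in\Y$
that $\e^*$-cover $\Y$. Choose rational vectors
$v_i\ge z_i-(r-\e^*)\one$ that are smaller than $z_i$ in every
coordinate. Then $\e(V,\Y)\le r$. Consider a round that tests
$(v_1,\ldots,v_k,r)$ and starts with error greater than
$r+\eta+\zeta$. Line~2 is passed if its $i$th sample is close enough
to $z_i$ for each $i$. Line~3 is passed if its sample is within
$\zeta$ of a point maximizing $d(\A,\cdot)$. Line~4 is always passed.
By (\ref{S}), the conditional probability that the round is active is
therefore bounded below by a positive constant.

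If $e>r+\eta+\zeta$, there are infinitely many such rounds. By
L\'evy's conditional Borel--Cantelli lemma, infinitely many of them
are then almost surely active. Lemma~\ref{lem:active} thus gives
$e\le r+\eta+\zeta$ almost surely. Letting $r\downarrow\e^*$ and
$\zeta\downarrow0$ yields $e\le\e^*+\eta$.

Finally, almost surely every open ball with rational center and radius
that meets $\Y$ is hit in line~6 of infinitely many rounds. In case
(i) every point of $\Y$ is therefore drawn there infinitely often, so
no point of $\A_\infty$ is dominated. In case (ii), suppose that
$z\in\Y$ exceeds $a\in\A_\infty$ in every coordinate. A late sample
near $z$ would then lift the sequence that increases to $a$ above $a$,
which is impossible.
\end{proof}

The tolerance in (ii) cannot be dropped in general, whatever memory is
used. Suppose that a rule for $k=1$, $m=2$ converges almost surely to
an optimal set for every compact $\Y$ and every sampling distribution
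of full support. Let $z_n=(2-1/n,0)$ for odd $n$ and $z_n=(0,2-1/n)$
for even $n$. For $n\ge2$, every optimal point of $\{z_1,\ldots,z_n\}$
lies on the axis of $z_n$. Let $\mu_2$ be uniform on $\{z_1,z_2\}$ and
$t_1=0$. Given $\mu_n$, choose $t_n>t_{n-1}$ such that, under $\mu_n$,
the archive at time $t_n$ is a point on the axis of $z_n$ with
probability at least $1-2^{-n}$. Obtain $\mu_{n+1}$ by mixing $\mu_n$
with an atom of weight $2^{-n}/t_n$ at $z_{n+1}$. The limit $\mu$ has
full support on the closure of $\{z_1,z_2,\ldots\}$, and its total
variation distance from $\mu_n$ is at most $2^{1-n}/t_n$. Under $\mu$,
the $n$th event therefore fails with probability at most
$3\cdot2^{-n}$. So the archive almost surely changes axis infinitely
often and does not converge.

\paragraph{Plain rules.}
The limit of a plain rule must be good not only for $\Y$, but for all
subproblems that contain it.

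\begin{lemma}
\label{lem:sub}
Let a plain rule have ratio $C$, and let the independent set $\A$ be
its limit on $\Y$ with positive probability. Then
$\e(\A,\Y')\le C\e^*(\Y')$ whenever $\A\subseteq\Y'\subseteq\Y$.
\end{lemma}

\begin{proof}
Let $q_t(y)$ be the probability that $\up_t$ changes $\A$ on sample
$y$. For some $T$, the archive on $\Y$ equals $\A$ from time $T$ on
with positive probability. Hence
$\prod_{t>T}(1-|\Y|^{-1}\sum_{y\in\Y}q_t(y))>0$, and so
$\sum_t\sum_{y\in\Y}q_t(y)<\infty$.

Now run the rule on the objective space $\A$. Its optimal error is
$0$, and by independence its only subset of error $0$ is $\A$ itself.
So the archive converges to $\A$. We can thus choose $T'$ such that
$\A_{T'}=\A$ has positive probability in this run and
$\sum_{t>T'}\sum_{y\in\Y}q_t(y)<1$. Every finite sequence of samples
from $\A$ also has positive probability on $\Y'$. Therefore the run on
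$\Y'$ has $\A_t=\A$ for all $t\ge T'$ with positive probability, and
the claim follows from the definition of the ratio.
\end{proof}

Our counterexamples extend to larger $m$ by appending zero
coordinates. They extend to larger $k$ by \emph{padding}: for each
additional archive place add one of the points $(iK,-iK,0,\ldots,0)$,
$i=1,2,\ldots$, to all objective spaces in the argument. For large
$K$, the values of $d$ between a padding point and any other point, in
both directions, exceed all error bounds under consideration. An
archive meeting such a bound must contain every padding point, and
these help to cover nothing else.

\begin{theorem}
\label{the:plain}
Let $m\ge2$. For $k\ge2$, no plain rule has a finite ratio. For $k=1$,
no plain rule has a ratio below $2$.
\end{theorem}

\begin{proof}
Let $k=m=2$, the general case following by padding. Suppose that the
ratio is an integer $C$. Put $n=(C+1)^2+1$, $L=Cn+1$ and
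$\Y=\{z_0,\ldots,z_n\}$ with $z_i=(i,-Li)$. This set is independent,
and for $i<j$
\[
d(z_i,z_j)=j-i,\qquad d(z_j,z_i)=L(j-i).
\]
Let $\A$ be a limit of positive probability. Its error is at most
$Cn<L$, so $z_0\in\A$. We apply Lemma~\ref{lem:sub} three times.

The space $\{z_0,z_1\}$ has optimal error $0$, which excludes
$\A=\{z_0\}$. Hence $\A=\{z_0,z_i\}$ with $i\ge1$. On
$\{z_0,z_{i-1},z_i\}$, the error of $\A$ is $i-1$ and that of
$\{z_0,z_{i-1}\}$ is $1$, so $i\le C+1$. On $\{z_0,z_i,z_n\}$, the
error of $\A$ is $n-i$ and that of $\{z_0,z_n\}$ is at most $i$. Thus
$n\le(C+1)i\le(C+1)^2$, a contradiction.

For $k=1$ take $\Y=\{(i,-i)\mid i\in[4]\}$. Any limit point is an end
of three consecutive points. On these it has error $2$, while the
middle one has error $1$. Lemma~\ref{lem:sub} gives $C\ge2$.
\end{proof}

This explains our reading of \cite{L}. For $\theta=1/2$, the box
boundaries at level $b$ are the odd multiples of $2^{b-1}$, so no two
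levels share a boundary. Let $\e^*>0$, let $\A$ be optimal, and let
$b_0$ be least with $2^{b_0-1}>\e^*$. Each of the at most $km$
intervals $[a_i,a_i+\e^*]$, $a\in\A$, contains boundaries of at most
one level $b\ge b_0$. Hence $\delta\le b_0+km$ and
$2^\delta\le2^{km+2}\e^*$, which is also true if $\e^*=0$. For
$\theta=1/2$ and $k\ge2$, no plain rule can therefore guarantee the
error $2^\delta$. The next rule guarantees it for both offsets.

\paragraph{Bounded homogeneous rules.}
Without the counter we cannot schedule ever longer tests. Instead, the
rule stores a few points that are themselves hard to cover and thereby
bound $\e^*$ from below.

\begin{definition}[witness bound]
For $N\ge1$ let
\[
\lambda_N=\max_{\W\subseteq\Y,\ 1\le|\W|\le N}\quad
\min_{\B\subseteq\Y,\ |\B|\le k}\e(\B,\W).
\]
\end{definition}

Clearly $\lambda_N$ is nondecreasing in $N$ and at most $\e^*$. We
need converse inequalities with $N$ independent of $\Y$.

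We use two standard facts about a family of subsets of a finite set
with VC-dimension at most $D\ge1$. First, for every probability
measure and $0<\alpha\le1/2$ there is an \emph{$\alpha$-net}, a set
meeting all members of measure at least $\alpha$, of size
$O((D/\alpha)\log(1/\alpha))$ with an absolute constant
\cite{HW,KPW}. Second, the unions of at most $k$ members have
VC-dimension $O(Dk\log(2k))$ \cite[Lemma~3.2.3]{BEHW}.

\begin{lemma}
\label{lem:general}
There is an $N_0=O(mk\log(2k))$ such that $\e^*\le2\lambda_{N_0}$ for
all finite $\Y\subset\Real^m$.
\end{lemma}

\begin{proof}
The orthants $\{y\mid y\le z\}$ have VC-dimension at most $m$. Indeed,
among $m+1$ points choose a maximizer of each coordinate; an orthant
containing these contains all the points. The same holds for the
orthants $\{y\mid y\ge z\}$. Hence, for each $r\ge0$, the families
\[
\big\{\{y\in\Y\mid d(\B,y)>r\}\bigm|\B\subseteq\Y,\ |\B|\le k\big\},
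\qquad
\big\{\{x\in\Y\mid d(x,y)\le r\}\bigm| y\in\Y\big\}
\]
have VC-dimension $O(mk\log(2k))$ and at most $m$, respectively.
Choose $N_0=O(mk\log(2k))$, depending only on $k$ and $m$, so that the
first has $\frac12$-nets and the second has $\frac1{2k}$-nets of size
at most $N_0$. Put $r=\lambda_{N_0}$.

Let $\mu$ be a probability measure on $\Y$, and take such a net $\W$
for the first family. Some $\B\subseteq\Y$ with $|\B|\le k$ $r$-covers
$\W$. The points that $\B$ does not $r$-cover avoid $\W$, so they have
measure less than $1/2$. Thus one point of $\B$ $r$-covers a set of
measure at least $1/(2k)$. As $\mu$ was arbitrary, the minimax theorem
gives a probability measure $\nu$ on $\Y$ with
$\nu\{x\mid d(x,y)\le r\}\ge1/(2k)$ for all $y\in\Y$. A
$\frac1{2k}$-net $U$ for $\nu$ and the second family therefore
$r$-covers $\Y$. Since $|U|\le N_0$, at most $k$ points of $\Y$
$r$-cover $U$. These points $2r$-cover $\Y$.
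\end{proof}

For two and three objectives, a bounded search tree gives more.

\begin{lemma}
\label{lem:branch}
Let $\mathcal{G}$ be a family of subsets of a finite set $Z$. Suppose
that every nonempty $T\subseteq Z$ has a point $y$ for which the
traces $\{G\cap T\mid y\in G\in\mathcal{G}\}$ have at most $\Delta$
inclusion-maximal members. If every subset of $Z$ of size at most
$1+\Delta+\cdots+\Delta^k$ lies in a union of at most $k$ members of
$\mathcal{G}$, then so does $Z$.
\end{lemma}

\begin{proof}
We show by induction on $l$ that a set $T$ that cannot be covered by
$l$ members has a subset of size at most $1+\Delta+\cdots+\Delta^l$
that cannot either. For $l=0$ take any point. For $l>0$ take $y$ as in
the assumption, with maximal traces $T_1,T_2,\ldots$. No
$T\setminus T_i$ can be covered by $l-1$ members. Let
$W_i\subseteq T\setminus T_i$ be given by induction, and put
$W=\{y\}\cup\bigcup_iW_i$. In a cover of $W$ by $l$ members, a member
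containing $y$ has its trace inside some $T_i$ and so misses $W_i$.
The other $l-1$ members would cover $W_i$, which is impossible.
\end{proof}

\begin{lemma}
\label{lem:two}
If $m=2$ then $\e^*=\lambda_{k+1}$.
\end{lemma}

\begin{proof}
Let $r=\lambda_{k+1}$, and let $\mathcal{G}$ consist of the sets
$\{z\in\Y\mid d(x,z)\le r\}$, $x\in\Y$. Given $T$, choose $y\in T$
with largest first coordinate. If $x$ $r$-covers $y$, its trace is
$\{z\in T\mid z_2\le x_2+r\}$. These traces are nested, so
Lemma~\ref{lem:branch} applies with $\Delta=1$.
\end{proof}

\begin{lemma}
\label{lem:three}
For all positive integers $k$ and $R$ there is an $N$ such that
$\e^*\le(1+1/R)\lambda_N$ for all finite $\Y\subset\Real^3$.
\end{lemma}

\begin{proof}
Put $H=k(4R+1)$, $F=3H^2+6H^2R$, $\Delta=F+H2^F$ and
$N=\max\{N_0,1+\Delta+\cdots+\Delta^k\}$. Let $r=\lambda_N$.
Lemma~\ref{lem:general} gives $\e^*\le2r$, so we may assume $r>0$.

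\emph{Rounding.} Map each $y\in\Y$ to $\lfloor Ry/r\rfloor\in\Zed^3$,
and let $Z$ be the independent set of undominated images. Every subset
of $Z$ of size at most $N$ is $R$-covered by at most $k$ points of
$Z$. To see this, $r$-cover a set of preimages, round the cover, and
replace its points by points of $Z$ that weakly dominate them. In the
same way, $Z$ is $2R$-covered by some $U\subseteq Z$ with $|U|\le k$.
It suffices to $R$-cover $Z$ by at most $k$ of its points, since
preimages of these will $(1+1/R)r$-cover $\Y$. In the rest of the
proof, ``covers'' means $R$-covers.

\emph{Types.} For $i\in[3]$ define the sets of integers
\[
I_i=\bigcup_{u\in U}\{u_i,\ldots,u_i+2R\},\qquad
I_i^+=\bigcup_{u\in U}\{u_i-R,\ldots,u_i+3R\}.
\]
Both have at most $H$ elements. Each $z\in Z$ satisfies
$z\le u+2R\one$ for some $u\in U$, and $z_i\ge u_i$ for some $i$ by
independence. Thus $z_i\in I_i$ for some $i$. Say that $z$ has
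\emph{type} $i$ if $z_i\in I_i$ and $z_j\notin I_j^+$ for both
$j\ne i$. A point without a type has $z_j\in I_j^+$ for two indices
$j$. Two coordinates determine a point of an independent set, so there
are at most $3H^2$ such points.

Next suppose that $x$ of type $3$ covers $y$ of type $1$. Then
$|x_1-y_1|>R$ and $|x_3-y_3|>R$, so $x_1>y_1$ and $x_3>y_3$. Let
\[
\varphi=\max\{z_2\mid z\in Z,\ z_1>y_1,\ z_3=x_3\}.
\]
As $x$ takes part in this maximum, $y_2\le x_2+R\le\varphi+R$. As the
maximizer does not dominate $y$, we have $y_2>\varphi$. The number
$\varphi$ depends only on $(y_1,x_3)\in I_1\times I_3$. This leaves at
most $H^2R$ possibilities for $(y_1,y_2)$, and hence for $y$. The same
count applies to each of the six ordered pairs of distinct types.

Let $E$ consist of the points without a type and the points of some
type that are covered by a point of another type. Then $|E|\le F$. Let
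$Z_i$ be the set of points of type $i$ outside $E$. For $i\ne j$, no
point of $Z_i$ covers a point of $Z_j$.

\emph{Branching.} We verify the assumption of Lemma~\ref{lem:branch}
for the sets covered by single points of $Z$. If $T\subseteq E$, there
are at most $2^F\le\Delta$ traces. Otherwise assume by symmetry that
$T$ meets $Z_3$, and choose $y\in T\cap Z_3$ with largest first
coordinate. A point $x$ covering $y$ lies in $E$ or in $Z_3$. Those in
$E$ give at most $F$ traces. Group those in $Z_3$ by the value
$x_3\in I_3$ and by the subset of $E$ they cover, which gives at most
$H2^F$ groups. Such an $x$ covers nothing in $Z_1\cup Z_2$, and it
covers $z\in T\cap Z_3$ exactly if $z_2\le x_2+R$ and $z_3\le x_3+R$.
The traces within a group are therefore nested. So there are at most
$\Delta$ maximal traces, and Lemma~\ref{lem:branch} completes the
proof.
\end{proof}

Algorithm~\ref{hom} turns these inequalities into an update rule. It
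draws a \emph{candidate} $(\A,\W,r)$ and keeps it until samples refute
it. The value $r$ is represented by two stored points. The auxiliary
memory thus holds at most $N+2k+3$ points, and the position in the
program is a control state.

\begin{algorithm}[ht]
  \caption{The homogeneous rule with parameters $N$ and $1\le C\le2$}
  \label{hom}
  \begin{algorithmic}[1]
    \STATE Empty the archive and let $\A$ consist of the next $k$
    samples
    \STATE Let $\W$ consist of the next $N+k+1$ samples
    \STATE Store the next two samples $w,w'$ and write $r=d(w,w')$
    \LOOP
    \STATE Let $\B$ consist of the next $k$ samples, and draw one more
    sample $y$
    \STATE Restart at line~1 if one of the following holds:\\
    (a) $y$ dominates a point of $\A$, or $d(\A,y)>Cr$;\\
    (b) $\e(\B,\W)<r$;\\
    (c) $r>0$, $\B$ box-dominates $\W$ at level
    $b=\lfloor\log_2r\rfloor+1$, and $d(\A,y)>2^b$
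    \ENDLOOP
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{the:hom}
Let $\Y$ be finite with $\e^*\le C\lambda_N$, and assume (\ref{S}).
With probability one, the archive of Algorithm~\ref{hom} is eventually
constant and equal to an $\e$-Pareto set with
$\e=\min\{C\e^*,2^\delta\}$. The expected time of its last change is
at most $n\,p(0)^{-n}$, where $n=N+3k+4$.
\end{theorem}

\begin{proof}
Call a candidate \emph{valid} if no choice of $\B$ and $y$ from $\Y$
causes a restart.

Consider a valid candidate. Condition (b) with an optimal $\B$ shows
that $r\le\e^*$. Condition (a) shows that $\A\subseteq\Y^*$ and
$\e(\A,\Y)\le Cr\le C\e^*$. If $r=0$, the error is $0$. Otherwise
$0<r\le\e^*<2^\delta$, so $\delta\ge b$. If $\delta>b$ then
$Cr\le2r<2^{b+1}\le2^\delta$. If $\delta=b$, then (c) with a set $\B$
that box-dominates $\Y$ gives $\e(\A,\Y)\le2^\delta$. Hence every
valid candidate has the claimed quality.

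Next we construct a valid candidate. Let $\A\subseteq\Y^*$ be optimal.
Let $r=\lambda_N$, which is a value of $d$ on $\Y\times\Y$, and let
$\W$ contain a set attaining the maximum that defines $\lambda_N$.
Then (a) and (b) never hold. For (c), assume $r>0$. If at most $k$
points of $\Y$ box-dominate $\Y$ at level $b$, then $\e^*<2^b$ and (c)
never holds. Otherwise $\beta^{(b)}(\Y)$ has at least $k+1$
undominated elements, and we add preimages of $k+1$ of them to $\W$.
Then no $\B$ box-dominates $\W$, and again (c) never holds.

Write $p=p(0)$. Conditionally on the history, each execution of
lines~1--3 produces a valid candidate with probability at least
$p^{N+2k+3}$. Each test refutes an invalid candidate with conditional
probability at least $p^{k+1}$. The expected time until a valid
candidate is held is thus at most
\[
p^{-(N+2k+3)}\big(N+2k+3+(k+1)p^{-(k+1)}\big)\le np^{-n}.
\]
A valid candidate is kept forever.
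\end{proof}

It remains to show that no larger bounded memory gives better factors.
The next lemma forces a rule to confuse two nested problems.

\begin{lemma}
\label{lem:ramsey}
For all $M$ and $Q$ there is an $n$ with the following property. If
every $S\subseteq[n]$ with $|S|\ge2$ receives a label $(T,q)$, where
$T\subseteq S$, $|T|\le M$ and $q\in[Q]$, then two sets
$S\subsetneq S'$ receive the same label.
\end{lemma}

\begin{proof}
Suppose not. Each set has finitely many possible labels, so K\"onig's
lemma gives a labeling of all finite $S\subset\Nat$, $|S|\ge2$,
without such a pair. Define the \emph{shape} of $S$ as
$(q,|T|,g_0,\ldots,g_{|T|})$, where the $g_i$ count the elements of
$S\setminus T$ before, between and after the elements of $T$. The set
$S$ and its shape together determine its label.

For each size $l$ there are finitely many shapes. By the infinite
Ramsey theorem there are infinite sets
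$H_2\supseteq H_3\supseteq\cdots$ such that all $l$-subsets of $H_l$
have the same shape $\sigma_l$. Infinitely many $\sigma_l$ agree in
$q$ and $|T|$. By Dickson's lemma, there are $l<l'$ among these such
that the vector $g$ of $\sigma_l$ is componentwise at most the vector
$g'$ of $\sigma_{l'}$. Take an $l'$-subset $S'$ of $H_{l'}$, with
label $(T',q)$, and delete $g_i'-g_i$ elements from its $i$th gap for
each $i$. The resulting set $S$ is an $l$-subset of $H_l$, so it has
shape $\sigma_l$. The positions that this shape marks in $S$ are those
of $T'$. Thus $S$ also has label $(T',q)$, a contradiction.
\end{proof}

\begin{theorem}
\label{the:lower}
If $m\ge3$ and $k\ge3$, no bounded homogeneous rule has ratio $1$. If
$m\ge4$ and $k\ge4$, no such rule has a ratio below $2$.
\end{theorem}

\begin{proof}
We describe the problems for $m=k=3$ and for $m=k=4$. The other cases
follow by appending zeros and padding. For an integer $n$ to be fixed
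later and $i\in[n]$, let
\[
u_i^0=(i,-i,-2n),\qquad c_i^0=(i-1,4n,-i-1).
\]
For $l\in\Zed/3\Zed$, obtain $u_i^l$ and $c_i^l$ by applying the
rotation $(z_1,z_2,z_3)\mapsto(z_3,z_1,z_2)$ to these points $l$
times. The points $u_i^l$ form an independent set, and comparing
coordinates shows that
\begin{align}
\label{pattern}
c_i^l\ge u_j^{l'}\quad\Longleftrightarrow\quad
(l'=l\text{ and }j<i)\ \text{ or }\ (l'=l+1\text{ and }j>i).
\end{align}
For $S\subseteq[n]$ with $|S|\ge2$, let $U_S$ be the set of all
$u_i^l$ with $i\in S$. We use two consequences of (\ref{pattern}).
\begin{enumerate}
\item[(P1)] If $j\notin S$, each point of $U_S$ is weakly dominated by
  one of $c_j^0,c_j^1,c_j^2$. For $u_i^l$, take $c_j^l$ if $i<j$ and
  $c_j^{l-1}$ if $i>j$.
\item[(P2)] If $i_0,i_1,i_2\in S$, some point of $U_S$ is weakly
  dominated by none of $c_{i_0}^0,c_{i_1}^1,c_{i_2}^2$. Take
  $u_{i_l}^l$ for an $l$ with smallest $i_l$.
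\end{enumerate}

\emph{Three objectives.} Let $\Y_S$ consist of all $c_i^l$ and
$u_i^l+n\one$ with $i\in S$. For $j\in[n]\setminus S$, let $\Y_{S,j}$
be $\Y_S$ together with the three points $c_j^l$. By (P1) and
$d(c_j^l,c_i^l)=|i-j|\le n$, we have $\e^*(\Y_{S,j})\le n$.

In contrast, no three points of $\Y_S$ $n$-cover $\Y_S$. For fixed
$l$, the points $c_i^l$ have the value $4n$ in a coordinate where all
other points have at most $2n$. So the three points would be one
$c_{i_l}^l$ for each $l$. As $d(c,u+n\one)\le n$ means $c\ge u$, this
contradicts (P2).

\emph{Four objectives.} Let $\Y_S$ consist of $o=(10n,10n,10n,-2)$ and
all $(2c_i^l,-1)$ and $(2u_i^l,0)$ with $i\in S$. Let $\Y_{S,j}$ be
$\Y_S$ together with the three points $(2c_j^l,-1)$. The point $o$
$1$-covers every $(2c_i^l,-1)$. By (P1), the three new points
$1$-cover every $(2u_i^l,0)$. Hence $\e^*(\Y_{S,j})\le1$.

In contrast, any set of at most four points of $\Y_S$ has error at
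least $2$ on $\Y_S$. A set with smaller error contains $o$, and
$d(o,(2u,0))=2$ for all $u\in U_S$. The first three coordinates are
always even, so the other at most three points come from points
$c_i^l$ or $u_i^l$, $i\in S$, that together weakly dominate $U_S$. By
(\ref{pattern}), for each $l$ they include some $c_i^l$, or else both
$u_{\min S}^l$ and $u_{\max S}^{l+1}$. Since $|S|\ge2$, these
requirements concern disjoint sets of points for different $l$. So
there is exactly one $c_{i_l}^l$ for each $l$, contradicting (P2).

\emph{Confusing the rule.} Consider a bounded homogeneous rule with a
finite ratio and either family of problems. On $\Y_S$, the pairs
$(\A_t,s_t)$ form a homogeneous finite Markov chain. Choose a closed
communicating class reachable from the initial state, and a state
$\omega(S)$ in it. Once the class is entered, all its states are
almost surely visited infinitely often. As the archive converges, all
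of them have the same archive.

The state $\omega(S)$ holds at most $k+M$ points. It is determined by
the set $T\subseteq S$ of their indices together with a pattern. The
pattern records the control state and, for each point held, its place
in memory and either which of the six kinds it is and the rank of its
index in $T$, or which unindexed point ($o$ or a padding point) it is.
The number of patterns is bounded in terms of $k$, $M$ and $Q$ alone.
So for $n$ large enough, Lemma~\ref{lem:ramsey} gives
$S\subsetneq S'$ with $\omega(S)=\omega(S')=\omega$.

Take $j\in S'\setminus S$, so that
$\Y_S\subseteq\Y_{S,j}\subseteq\Y_{S'}$, and run the rule on
$\Y_{S,j}$. By the first inclusion, it reaches $\omega$ with positive
probability. By the second, it then stays in the closed class chosen
for $\Y_{S'}$. Its limit in this event is the archive of $\omega$, a
subset of $\Y_S$. For three objectives, this limit has error greater
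than $n$ while the optimum is at most $n$. For four objectives, it has
error at least $2$ while the optimum is at most $1$.
\end{proof}

The main result now follows.

\begin{theorem}
\label{the:main}
Let $m\ge2$ and consider finite objective spaces.
\begin{enumerate}
\item[(i)] For every $k\ge1$ there is a deterministic one-bit rule
  whose archive converges with probability one to an $\e^*$-Pareto
  set. No plain rule does so, and for $k\ge2$ no plain rule has any
  finite ratio.
\item[(ii)] For $k\ge4$, a bounded homogeneous rule with ratio $C$
  exists if and only if
  \[
  C\ge1\quad(m=2),\qquad C>1\quad(m=3),\qquad C\ge2\quad(m\ge4).
  \]
  For each such $C$ and every $k\ge1$, a deterministic rule of this
  kind converges with probability one to an $\e$-Pareto set with
  $\e=\min\{C\e^*,2^\delta\}$. It needs $O(k)$ extra points if $m=2$,
  and $O(mk\log(2k))$ extra points if $C\ge2$.
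\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{the:bit}(i) together with
Theorem~\ref{the:plain}. The rules in (ii) are given by
Theorem~\ref{the:hom}, with the parameters of Lemmas~\ref{lem:two},
\ref{lem:three} and \ref{lem:general}. Theorem~\ref{the:lower}
excludes all other ratios.
\end{proof}

\section{Conclusions}

The limit quality of an archive of fixed size depends sharply on what
else is remembered. For $k\ge2$, the archive alone gives no finite
ratio, even with access to the iteration counter. With the counter,
one further bit gives the exact optimum on finite problems, and the
optimum up to any positive tolerance on compact ones. Without the
counter, bounded memory gives the optimum for two objectives, comes
arbitrarily close to it for three, and loses exactly a factor of two
from four objectives on when $k\ge4$.

These are statements about limits and stored information, and the
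rules are not meant to be fast. The one-bit rule enumerates
hypotheses, which it has to recompute from the counter. The time bound
of Theorem~\ref{the:hom} is polynomial in $|\X|$ under uniform
sampling, but its degree grows with the memory. We leave open whether
the same factors can be reached with a degree independent of $k$, and
what the best homogeneous ratios are in the cases with $k\le3$ that
Theorem~\ref{the:lower} does not settle.

\begin{thebibliography}{99}

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and
M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem{BF} K.~Bringmann and T.~Friedrich. Convergence of
hypervolume-based archiving algorithms. \emph{IEEE Transactions on
Evolutionary Computation}, 18(5):643--657, 2014.

\bibitem{BG} H.~Br\"onnimann and M.~T. Goodrich. Almost optimal set
covers in finite VC-dimension. \emph{Discrete \& Computational
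Geometry}, 14:463--479, 1995.

\bibitem{C} T.~M. Cover. Hypothesis testing with finite statistics.
\emph{Annals of Mathematical Statistics}, 40(3):828--835, 1969.

\bibitem{DY} I.~Diakonikolas and M.~Yannakakis. Small approximate
Pareto sets for biobjective shortest paths and other problems.
\emph{SIAM Journal on Computing}, 39(4):1340--1371, 2009.

\bibitem{HW} D.~Haussler and E.~Welzl. $\e$-nets and simplex range
queries. \emph{Discrete \& Computational Geometry}, 2:127--151, 1987.

\bibitem{HeC} M.~E. Hellman and T.~M. Cover. Learning with finite
memory. \emph{Annals of Mathematical Statistics}, 41(3):765--782,
1970.

\bibitem{HiC} P.~Hirschler and T.~M. Cover. A finite memory test of
the irrationality of the parameter of a coin. \emph{Annals of
Statistics}, 3(4):939--946, 1975.

\bibitem{K} K.~Kluk, H.~Le, W.~Nadara, M.~Pilipczuk, H.~Tierno, and
Vinayak. A polynomial coreset for furthest neighbor in planar metrics.
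arXiv:2603.28100, 2026.

\bibitem{KPW} J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight
bounds for $\e$-nets. \emph{Discrete \& Computational Geometry},
7:163--173, 1992.

\bibitem{L} M.~Laumanns. Stochastic convergence of random search to
fixed size Pareto set approximations. arXiv:0711.2949, 2007.

\bibitem{LTDZ} M.~Laumanns, L.~Thiele, K.~Deb, and E.~Zitzler.
Combining convergence and diversity in evolutionary multiobjective
optimization. \emph{Evolutionary Computation}, 10(3):263--282, 2002.

\bibitem{LZ} M.~Laumanns and R.~Zenklusen. Stochastic convergence of
random search methods to fixed size Pareto front approximations.
\emph{European Journal of Operational Research}, 213(2):414--421,
2011.

\bibitem{LLY} M.~Li, M.~L\'opez-Ib\'a\~nez, and X.~Yao.
Multi-objective archiving. arXiv:2303.09685, 2023.

\bibitem{LKL} M.~L\'opez-Ib\'a\~nez, J.~Knowles, and M.~Laumanns. On
sequential online archiving of objective vectors. In
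\emph{Evolutionary Multi-Criterion Optimization (EMO 2011)}, pages
46--60. Springer, 2011.

\bibitem{PV} R.~Panigrahy and S.~Vishwanathan. An $O(\log^*n)$
approximation algorithm for the asymmetric $p$-center problem.
\emph{Journal of Algorithms}, 27(2):259--268, 1998.

\bibitem{RA} G.~Rudolph and A.~Agapie. Convergence properties of some
multi-objective evolutionary algorithms. In \emph{Congress on
Evolutionary Computation (CEC 2000)}, pages 1010--1016. IEEE Press,
2000.

\bibitem{SLCDT} O.~Sch\"utze, M.~Laumanns, C.~A. Coello Coello,
M.~Dellnitz, and E.-G. Talbi. Convergence of stochastic search
algorithms to finite size Pareto set approximations. \emph{Journal of
Global Optimization}, 41(4):559--577, 2008.

\end{thebibliography}

\end{document}
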